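\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}

\title{Sharp Concentration Inequalities for the Spine of a Smooth Branching Random Walk, without Negative Association}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the spine of a branching random walk (BRW) in $\R^d$, run for $O(N)$ generations, whose branching factor and step law depend on the position scaled by $1/N$. We assume throughout that the offspring intensity has a log-density that is smooth in the position, and that the steps of the spine have a uniformly bounded exponential moment.

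Liu and Zhang asserted that the spine has sub-Gaussian tails under a negative association hypothesis. An explicit example shows that this can fail. Without negative association, we prove a McDiarmid--Bernstein inequality for all Lipschitz functionals of the spine. Its best constant is, up to a bounded factor, the curvature of the scaled logarithm of the mean population at the starting point.

We also prove that
\textbf{(a)} the constant is at most $t$ outside a set of starting points of measure $O(1/t)$ per unit cube, and this rate is optimal;
\textbf{(b)} at every starting point, Lipschitz functionals concentrate around a function of the final position, if the steps are bounded, or if the logarithm of the branching factor is bounded and the steps have enough exponential moments; and
\textbf{(c)} when the coefficients are fixed Lipschitz functions of scaled time, concentration is uniform in $N$ if and only if a paraboloid touches the limiting growth rate from above at the starting point, which is the case almost everywhere.
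\end{abstract}

\section{Introduction}

A branching random walk describes a population whose members reproduce and move. In the model considered here, a particle at $v\in\R^d$ in generation $i-1$ has on average $a_i(v)$ children. A child is born at $v+x/N$, where $x$ has law $P_i(v,\cdot)$. Start with one particle at $u$ and run $M=O(N)$ generations. A line of descent is given by its steps $X_1,\dots,X_M$, and we put
\[
S_n=X_1+\dots+X_n,\qquad u_n=u+S_n/N .
\]
Following Liu and Zhang \cite{LZ}, we weight each line by its share of the mean final population $Z(u)$. This gives the \emph{law of the spine},
\begin{equation}\label{spine}
\Pr(dx_1\cdots dx_M)=\frac1{Z(u)}\prod_{i=1}^M a_i(u_{i-1})\,P_i(u_{i-1},dx_i).
\end{equation}
All probabilities below refer to this law. It is a Feynman--Kac path measure \cite{DM}. When $a_i\le1$, it is the law of a killed Markov chain conditioned to survive, an event whose probability may be exponentially small.

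The main theorem of \cite{LZ} (``Concentration inequality in BRW'', Section 6 there; see also \cite{Liu25}) asserts that
\begin{equation}\label{LZclaim}
\Pr(|S_n-\E S_n|\ge\lambda)\le2\exp(-c\lambda^2/n),\qquad n\le M,
\end{equation}
in dimension one. The hypotheses are an exponential moment for the steps, a linear bound on $S_n$, smoothness of $a_i$ and of the first two moments of $P_i$, and \emph{negative association}. To state the last one, let $Z_i(v)$ be the mean number of descendants in generation $M$ of a particle at $v$ in generation $i$. The requirement is that, for every nondecreasing $g$,
\begin{equation}\tag{NA}
\int g(|x|)Z_i\Big(v+\frac xN\Big)P_i(v,dx)\le\int g(|x|)P_i(v,dx)\int Z_i\Big(v+\frac xN\Big)P_i(v,dx).
\end{equation}

We determine when a bound like \eqref{LZclaim} holds, for models with a smooth log-density and an exponential moment. The answer appears when the starting point $u$ is allowed to vary. The function $N^{-1}\log Z(u)$ is then convex up to a quadratic term, and its curvature at $u$ measures the fluctuations of the entire spine. A convex function can have corners, so concentration can fail. It cannot have large curvature on a large set, so failure is rare.

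\section{Motivation for Removing Negative Association}\label{sec:mot}

Condition (NA) makes large steps unattractive. It does not prevent two distant trajectories from carrying comparable shares of the population. The following example is a Curie--Weiss model written as a BRW.

\begin{prop}\label{counter}
Let $d=1$, $M=N$, let the steps lie in $\{0,1\}$, and put
\[
a_i(v)=e^{-8v}+e^{4-8i/N},\qquad P_i(v,\{1\})=e^{4-8i/N}/a_i(v).
\]
Then \textup{(NA)} holds, and for all real $u$ and $z$,
\begin{equation}\label{bimodal}
\Pr(|S_N-z|\ge N/6)\ge\tfrac13e^{-4-8|u|N}.
\end{equation}
\end{prop}

\begin{proof}
We have $a_i(v)P_i(v,\{x\})=\exp\{-8v(1-x)+(4-8i/N)x\}$, which is nonincreasing in $v$. Hence so is $Z_i$, and (NA) is Chebyshev's association inequality.

If $S_N=s$, then $\sum_iS_{i-1}(1-X_i)=\sum_j(N-j)X_j-\binom s2$. The logarithm of the weight of the path is therefore
\[
-8u(N-s)-4s(N-s)/N-4s/N .
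\]
So $\Pr(S_N=s)$ is proportional to $w(s)e^{(8u-4/N)s}$, where $w(s)=\binom Nse^{-4s(N-s)/N}$. The $w$-mass of $[N/3,2N/3]$ is at most $2^Ne^{-8N/9}\le1=w(0)$. By symmetry, each of $\{s<N/3\}$ and $\{s>2N/3\}$ has at least a third of the total $w$-mass. The remaining factor varies by a ratio of at most $e^{4+8|u|N}$. Finally, one of the two sets is at distance at least $N/6$ from $z$.
\end{proof}

In this example the steps are bounded. On $v\ge-1$, each derivative of $a_i$ and of the moments of $P_i$ is bounded uniformly in $i$ and $N$. Thus all the hypotheses of \cite{LZ} hold, yet \eqref{LZclaim} fails at $u=0$. The induction in \cite[Appendix B]{LZ} treats the smoothness of the weighted drift one generation at a time. It gives no bound on the derivative that is uniform in the number of generations. A correct theorem must exclude some starting points or allow a random centre, and we prove theorems of both kinds.

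\section{Contributions of this paper}

Our standing assumptions are (S), smoothness of the log-density of $a_iP_i$, and (E), an exponential moment for the steps of the spine. They are stated in Subsection~\ref{sec:not}. For $F:\R^d\to\R$ define the \emph{curvature}
\[
\kappa(F,u)=\inf\big\{k\ge1:\ \text{for some }p,\ \ F(u+h)\le F(u)+p\cdot h+k|h|^2\ \text{ for all }h\big\},
\]
and put $\kappa(u)=\kappa(N^{-1}\log Z,u)$. For Lipschitz $F$, the infimum is attained when it is finite.

\begin{enumerate}
\item \emph{A sharp inequality.} Theorem~\ref{main} gives
\[
\Pr\Big(\max_{k\le n}|S_k-\E S_k|\ge\lambda\Big)\le2\exp\Big(-c\min\Big\{\frac{\lambda^2}{\kappa(u)n},\lambda\Big\}\Big),
\]
and the corresponding bound for every Lipschitz functional of the steps. In every model satisfying (S) and (E), and at every $u$, the factor $\kappa(u)$ is of the optimal order among factors that are at least $1$. The dimension is arbitrary, and neither (NA) nor a linear bound on $S_n$ is assumed.

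\item \emph{Most starting points.} In any unit cube, $\{\kappa>t\}$ has measure at most $C/t$. This is optimal even under (NA). If $M/N$ is small, $\kappa$ is bounded everywhere (Theorem~\ref{most}).

\item \emph{Every starting point.} Suppose that the steps are bounded, or that $\log a_i$ is bounded and $P_i$ has enough exponential moments. Then Lipschitz functionals concentrate around their conditional mean given $S_M$, with no factor $\kappa$ (Theorem~\ref{every}).

\item \emph{Phase transitions.} For coefficients that are fixed Lipschitz functions of $i/N$, Theorem~\ref{limit} gives a deterministic necessary and sufficient condition for concentration uniform in $N$. The condition fails only on a null set of starting points.
\end{enumerate}

We make no claim about the satisfiability thresholds discussed in \cite{LZ}.

\section*{Organization of the rest of the paper}
\begin{itemize}[label=-]
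\item Section~\ref{sec:ci} reviews earlier work and states the hypotheses.
\item Section~\ref{sec:ext}: Lemma~\ref{semi} $\Rightarrow$ Lemma~\ref{onestep} $\Rightarrow$ Lemma~\ref{two} $\Rightarrow$ Theorem~\ref{moment} (comparison of moments).
\item Section~\ref{sec:brw}: Theorem~\ref{moment} and Lemma~\ref{curv} $\Rightarrow$ Theorems~\ref{main}, \ref{most} and \ref{every}.
\item Section~\ref{sec:app} treats the limit $N\to\infty$. The appendices contain standard martingale estimates and the verification of (E).
\end{itemize}

\section{Concentration Inequalities}\label{sec:ci}

\subsection{Introduction}
For independent steps, the model result is McDiarmid's inequality \cite{McD}, extended to unbounded variables in \cite{Kon}. Liu and Watbled \cite{LW} treat martingale differences with an exponential moment. For dependent steps there are the transport inequalities of \cite{Mar,DGW} and the differential equation method \cite{Wor,War}. These need a contraction or Lipschitz bound on the transition kernels or on the drift. The spine is a Markov chain, but its kernels involve $Z_i$ and need not obey such a bound uniformly in $N$. If $a_i$ does not depend on the position, the weights cancel; this is the case treated in \cite{Liu16}. The closest work for position-dependent $a_i$ is \cite{LZ,Liu25}.

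Optimal ancestral paths are studied at the exponential scale in \cite{BBHHR}. Sharp Laplace asymptotics near a nondegenerate optimal path appear in \cite{Wen,GSV}. Eldan and Gross \cite{EG} approximate mean-field Gibbs measures by mixtures of product measures. These works do not give tail bounds at the scale $\sqrt N$ with a matching converse, which is our aim.

Several of our tools have known sources. Convexity of a free energy is a standard route to concentration for most values of a parameter \cite{Pan}. Lemma~\ref{onestep} uses a weighted Pinsker inequality as in \cite{BV}. Conditioning on a noisy observation, used for Theorem~\ref{every}, is a form of stochastic localization \cite{Eld}. In deterministic control, a touching paraboloid is known to force regularity along an optimal trajectory \cite{CFS}; Theorem~\ref{limit} is a probabilistic counterpart. The main new step is the comparison of two independent spines in Lemma~\ref{two}.

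\subsection{Notation and hypotheses}\label{sec:not}
Fix $T,L,K\ge1$ and $0<\delta\le1$. Let $N\ge2$ and $1\le M\le TN$. The steps lie in a Borel set $\X\subset\R^d$, and
\[
a_i(v)P_i(v,dx)=e^{\ell_i(v,x)}\pi_i(dx)
\]
for $\sigma$-finite measures $\pi_i$ on $\X$ and real measurable functions $\ell_i$. Then $Z_M=1$, $Z=Z_0$, and
\[
Z_{i-1}(v)=\int e^{\ell_i(v,x)}Z_i(v+x/N)\,\pi_i(dx).
\]
These quantities are assumed finite. Put $W_i=N^{-1}\log Z_i$ and $W=W_0$. Under \eqref{spine}, the law of $X_i$ given the past is $Q_i(u_{i-1},\cdot)$, where
\[
Q_i(v,dx)=e^{\ell_i(v,x)}\frac{Z_i(v+x/N)}{Z_{i-1}(v)}\,\pi_i(dx).
\]

\noindent\textbf{Assumptions.} There is a measurable $\psi$ on $\X$, with $\psi(x)\ge\max(1,|x|)$, such that for all $i,v,w,x$,
\begin{gather}
|\nabla\ell_i(v,x)|\le L\psi(x),\qquad|\nabla\ell_i(v,x)-\nabla\ell_i(w,x)|\le L\psi(x)|v-w|,\tag{S}\\
\int e^{\delta\psi(x)}Q_i(v,dx)\le K.\tag{E}
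\end{gather}
Here $\nabla$ acts on the position. The next lemma, proved in Appendix~\ref{appE}, reduces (E) to conditions on the data.

\begin{lemma}\label{verify}
Under \textup{(S)}, each of the following implies \textup{(E)}.
\begin{enumerate}[label=\textup{(E\arabic*)},leftmargin=3em]
\item \textup{(NA)} holds, $\psi$ is a nondecreasing function of $|x|$, and $\int e^{\delta\psi}dP_i(v)\le K$ for all $i,v$.
\item $\psi$ is bounded. Here $K=e^{\delta\sup\psi}$.
\item For all $i,v$, we have $|\log a_i(v)|\le L$, $\int e^{\delta\psi}dP_i(v)\le K_0$ and $\int e^{\delta\psi+R|x|}dP_i(v)\le K_1$, where $R=1+LT(4L+3\log K_0)/\delta$. Here $K=K_1^2$.
\end{enumerate}
In cases \textup{(E2)} and \textup{(E3)}, \textup{(E)} still holds, with the same $K$, if \eqref{spine} is reweighted by $e^{-N\chi(u_M)}$ for any $(\delta/2)$-Lipschitz function $\chi$.
\end{lemma}

\noindent\textbf{Remarks.}
\begin{itemize}
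\item Case (E1) is the argument of \cite{LZ}. With $\psi=1+|x|$, their moment and association hypotheses thus imply (E).
\item Condition (S) is a quantitative form of the smooth dependence of the step law on the position, which is used informally in \cite{LZ}. It is stronger than smoothness of two moments. In particular, it requires $a_i>0$ and makes the laws $P_i(v,\cdot)$, $v\in\R^d$, equivalent.
\item Suppose $\log a_i$ has bounded first and second derivatives. Then (S) holds for laws on a fixed finite set, Poisson laws, and total progeny laws of subcritical Poisson trees, with $\psi=1+|x|$. It holds for Gaussian laws with $\psi=1+|x|^2$. In each case the parameters should have two bounded derivatives and stay in a compact subset of the interior of their range. The example of Section~\ref{sec:mot} satisfies (S) and (E2).
\end{itemize}

From now on (S) and (E) are assumed. The constants $c,C>0$ depend only on $d,T,L,K,\delta$ and may change from line to line. We write $\E_i$ for expectation given the first $i$ steps, and $\|Y\|_r=(\E|Y|^r)^{1/r}$.

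Let $b\in[0,\infty)^M$. A measurable $f:\X^M\to\R$ is \emph{$b$-Lipschitz} if
\[
|f(x)-f(y)|\le b_i\big(\psi(x_i)+\psi(y_i)\big)
\]
whenever $x$ and $y$ differ only in coordinate $i$. This covers both bounded differences and Lipschitz dependence on each step. We write $f$ for $f(X_1,\dots,X_M)$.

Finally, put $\Psi=\sum_i\psi(X_i)$. By (E), Jensen's inequality and (T2) of Appendix~\ref{appA},
\begin{equation}\label{Psi}
\E e^{s\Psi}\le e^{CsN}\quad(0\le s\le\delta),\qquad\|\Psi\|_r\le C(N+r).
\end{equation}

\section{Extending the Hoeffding--Azuma inequality to the spine}\label{sec:ext}

Define
\[
G_i=\sum_{j>i}\nabla\ell_j(u_{j-1},X_j),\qquad G=G_0,\qquad p_i(v)=N^{-1}\E[G_i\mid u_i=v].
\]
Conditioning on $u_i=v$ means starting the chain at $v$ at time $i$. The vector $G$ is the gradient of the log-weight of the path with respect to its starting point. We have $|p_i|\le C$ and $p_M=0$. Put
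\[
\gamma_r=N^{-1/2}\|G-\E G\|_r,\qquad s_r=N^{-1/2}\|S_M-\E S_M\|_r .
\]
Since $|G|+|S_M|\le C\Psi$,
\begin{equation}\label{trivial}
\gamma_r+s_r\le C(N+r)/\sqrt N .
\end{equation}

\begin{lemma}[Semiconvexity]\label{semi}
Each $W_i$ is $C$-Lipschitz, and for all $v,h$,
\[
W_i(v+h)\ge W_i(v)+p_i(v)\cdot h-C|h|^2 .
\]
\end{lemma}

\begin{proof}
Translate each path by $h$, keeping its steps. This gives
\begin{equation}\label{shift}
\frac{Z_i(v+h)}{Z_i(v)}=\E[e^{\Theta}\mid u_i=v],\qquad\Theta=\sum_{j>i}\big[\ell_j(u_{j-1}+h,X_j)-\ell_j(u_{j-1},X_j)\big].
\end{equation}
By (S),
\begin{equation}\label{taylor}
|\Theta|\le L|h|\sum_{j>i}\psi(X_j),\qquad|\Theta-h\cdot G_i|\le\tfrac L2|h|^2\sum_{j>i}\psi(X_j).
\end{equation}
Apply Jensen's inequality to \eqref{shift} and use (E). The second bound in \eqref{taylor} gives the displayed claim. The first gives $W_i(v+h)-W_i(v)\ge-C|h|$ for all $v,h$, which is the Lipschitz property.
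\end{proof}

Consider the martingale $m_i=N^{-1}(\E_iG-\E G)$. Its increments are
\begin{equation}\label{dm}
m_i-m_{i-1}=p_i(u_i)-p_{i-1}(u_{i-1})+N^{-1}\nabla\ell_i(u_{i-1},X_i).
\end{equation}
Define
\[
\sigma_i(v)^2=\E\big[|m_i-m_{i-1}|^2\mid u_{i-1}=v\big],\qquad\rho_i(v,w)=\int\psi\,d|Q_i(v)-Q_i(w)| .
\]
Both are bounded by $C$.

\begin{lemma}[One step]\label{onestep}
For all $i,v,w$,
\[
\rho_i(v,w)\le C\Big(|v-w|+|p_{i-1}(v)-p_{i-1}(w)|+\sqrt{\sigma_i(v)}+\sqrt{\sigma_i(w)}+N^{-1/2}\Big).
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_i(v,w)$. Let $q,q'$ be the densities of $Q_i(v),Q_i(w)$, and put $J=\int(q-q')\log(q/q')\,d\pi_i$. For $s,t>0$ we have $(s-t)^2/(s+t)\le\frac12(s-t)\log(s/t)$. Hence Cauchy--Schwarz gives
\[
\rho^2\le\tfrac12J\int\psi^2(q+q')\,d\pi_i\le CJ .
\]
Let $Y\sim Q_i(v)$ and $Y'\sim Q_i(w)$ be independent. The normalizing constants cancel in $J$, so
\begin{align*}
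J={}&\int\big(\ell_i(v,\cdot)-\ell_i(w,\cdot)\big)(q-q')\,d\pi_i\\
&+N\E\big[W_i(v+Y/N)-W_i(v+Y'/N)\big]+N\E\big[W_i(w+Y'/N)-W_i(w+Y/N)\big].
\end{align*}
The first line is at most $L|v-w|\rho$. Apply Lemma~\ref{semi} at the base points $v+Y/N$ and $w+Y'/N$. It bounds the second line by
\[
\E\big[\big(p_i(v+Y/N)-p_i(w+Y'/N)\big)\cdot(Y-Y')\big]+C/N .
\]
By \eqref{dm}, $\|p_i(v+Y/N)-p_{i-1}(v)\|_2\le\sigma_i(v)+C/N$, and likewise for $w$ and $Y'$. Also $\|Y-Y'\|_2\le C$ and $|\E(Y-Y')|\le\rho$. Therefore
\[
\rho^2\le C\big(|v-w|+|p_{i-1}(v)-p_{i-1}(w)|\big)\rho+C\big(\sigma_i(v)+\sigma_i(w)+1/N\big).
\]
Solving this quadratic inequality proves the lemma.
\end{proof}

Now let $X'$ be an independent spine with the same starting point. Primes refer to $X'$, and $\E_i$ conditions on the first $i$ steps of both spines. Put
\[
\rho_i=\rho_i(u_{i-1},u'_{i-1}),\qquad\mathcal R=\Big(\sum_i\rho_i^2\Big)^{1/2}.
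\]

\begin{lemma}[Two spines]\label{two}
For $2\le r\le N$,
\[
\|\mathcal R\|_r\le C(\sqrt r+\gamma_r),\qquad\gamma_r\le C(\sqrt r+s_r).
\]
\end{lemma}

\begin{proof}
We apply Gronwall's inequality to
\[
D_i=\big(u_i-u_i',\ p_i(u_i)-p_i(u_i')\big)\in\R^{2d},
\]
first forwards and then backwards in time. Write $D^*=\max_i|D_i|$, and use the same notation for other processes.

\emph{The error terms.} Put
\[
\varepsilon_i=\sqrt{\sigma_i(u_{i-1})}+\sqrt{\sigma_i(u_{i-1}')}+N^{-1/2},\qquad\mathcal E=\Big(\sum_i\varepsilon_i^2\Big)^{1/2}.
\]
By Cauchy--Schwarz and Lemma~\ref{garsia},
\[
\Big\|\sum_i\sigma_i(u_{i-1})\Big\|_r\le\sqrt M\,\Big\|\Big(\sum_i\sigma_i(u_{i-1})^2\Big)^{1/2}\Big\|_r\le\sqrt{Mr}\,\|m_M\|_r\le C\sqrt r\,\gamma_r .
\]
Thus $\|\mathcal E\|_r^2\le\|\mathcal E^2\|_r\le C(1+\sqrt r\gamma_r)$. It follows that
\begin{equation}\label{err}
\|\mathcal E\|_r\le\theta\gamma_r+C\sqrt r/\theta\qquad\text{for every }0<\theta\le1 .
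\end{equation}
Note also that $\sum_i\varepsilon_i\le C\sqrt N\,\mathcal E$.

\emph{The recursion.} Let
\[
\zeta_i=\big(X_i-X_i',\ \nabla\ell_i(u_{i-1}',X_i')-\nabla\ell_i(u_{i-1},X_i)\big),\qquad B_i=\E_{i-1}\zeta_i,\qquad U_n=\sum_{i\le n}(\zeta_i-B_i).
\]
By \eqref{dm},
\begin{equation}\label{rec}
D_n=\frac1N\sum_{i\le n}B_i+\frac{U_n}N+(0,\ m_n-m_n').
\end{equation}
By (S), $|B_i|\le C(\rho_i+|u_{i-1}-u_{i-1}'|)$. So Lemma~\ref{onestep} gives
\begin{equation}\label{drift}
\rho_i+|B_i|\le C_0(|D_{i-1}|+\varepsilon_i).
\end{equation}
Since $|\zeta_i|\le C(\psi(X_i)+\psi(X_i'))$, Lemma~\ref{bern} gives
\begin{equation}\label{noise}
\Big\|\max_{k\le n}|U_k|\Big\|_r\le C(\sqrt{rn}+r)\qquad\text{for all }n\le M\text{ and all }r\ge2 .
\end{equation}
In particular $\|U^*\|_r\le C\sqrt{rN}$ for $r\le N$.

\emph{Forwards.} From \eqref{rec}, \eqref{drift} and the discrete Gronwall inequality,
\[
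D^*\le C\big(U^*/N+m^*+m'^*+\mathcal E/\sqrt N\big).
\]
Doob's inequality gives $\|m^*\|_r\le2\gamma_r/\sqrt N$. With \eqref{err}, we get $\sqrt N\|D^*\|_r\le C(\sqrt r+\gamma_r)$. By \eqref{drift}, $\mathcal R\le C(\sqrt ND^*+\mathcal E)$. This proves the first claim.

\emph{Backwards.} If $N<2C_0$, the second claim follows from \eqref{trivial}. Otherwise, the identity $D_{i-1}=\E_{i-1}D_i-B_i/N$ and \eqref{drift} give
\[
|D_{i-1}|\le(1+2C_0/N)\big(\E_{i-1}|D_i|+C_0\varepsilon_i/N\big).
\]
Because $p_M=0$, we have $|D_M|=|S_M-S_M'|/N$. Iterating,
\[
|D_i|\le C\,\E_i\big[|S_M-S_M'|/N+\mathcal E/\sqrt N\big].
\]
By Doob's inequality, $\sqrt N\|D^*\|_r\le C(s_r+\|\mathcal E\|_r)$. Moreover,
\[
|G-G'|\le\Big|\sum_i\zeta_i\Big|\le U^*+C(ND^*+\sqrt N\mathcal E).
\]
Jensen's inequality now gives
\[
\gamma_r\le N^{-1/2}\|G-G'\|_r\le C_1(\sqrt r+s_r+\|\mathcal E\|_r),
\]
where we may take $C_1\ge1$. Use \eqref{err} with $\theta=1/(2C_1)$. Since $\gamma_r$ is finite, the term $\gamma_r/2$ can be moved to the left.
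\end{proof}

The next theorem shows that either one of the vectors $S_M$ and $G$ controls the fluctuations of all Lipschitz functionals.

\begin{thm}[Comparison of moments]\label{moment}
Put $\tau_r=\sqrt r+\min(s_r,\gamma_r)$ for $2\le r\le N$, and $\tau_r=\sqrt r$ for $r>N$. For every $b$-Lipschitz $f$, every $n\le M$ and every $r\ge2$,
\[
\|f-\E f\|_r\le C\big(\tau_r\|b\|_2+r\|b\|_\infty\big),\qquad\Big\|\max_{k\le n}|S_k-\E S_k|\Big\|_r\le C(\tau_r\sqrt n+r).
\]
\end{thm}

\begin{proof}
We have $\|\mathcal R\|_r\le C\tau_r$. For $r\le N$ this is Lemma~\ref{two}, and for $r>N$ it follows from $\mathcal R\le C\sqrt N$.

We compare $X$ with the product measure $\bigotimes_jQ_j(u_{j-1}')$ determined by the other spine. Put
\[
f_i(x_1,\dots,x_i)=\int f(x_1,\dots,x_i,y_{i+1},\dots,y_M)\prod_{j>i}Q_j(u_{j-1}',dy_j),
\]
\[
\varphi_i(x)=f_i(X_1,\dots,X_{i-1},x)-f_{i-1}(X_1,\dots,X_{i-1}).
\]
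Then
\[
f-f_0=\sum_i\varphi_i(X_i),\qquad|\varphi_i|\le Cb_i\psi,\qquad\int\varphi_i\,dQ_i(u_{i-1}')=0 .
\]
Given all of $X'$ and $X_1,\dots,X_{i-1}$, the mean of $\varphi_i(X_i)$ is $\int\varphi_i\,dQ_i(u_{i-1})$. Its absolute value is therefore at most $Cb_i\rho_i$, and these bounds sum to at most $C\|b\|_2\mathcal R$. Lemma~\ref{bern}, applied to the centred terms, yields
\[
\|f-f_0\|_r\le C(\tau_r\|b\|_2+r\|b\|_\infty).
\]
Since $f_0$ depends only on $X'$, Jensen's inequality gives
\[
\|f-\E f\|_r\le2\|f-\E f_0\|_r\le2\|f-f_0\|_r .
\]

For the second bound, the first component of $B_i$ has norm at most $\rho_i$. Hence
\[
\max_{k\le n}|S_k-S_k'|\le\max_{k\le n}|U_k|+\sqrt n\,\mathcal R .
\]
Apply \eqref{noise}, and then Jensen's inequality in $X'$.
\end{proof}

\section{Concentration inequalities for BRW}\label{sec:brw}

\subsection{The sharp inequality}
We first relate the moments of $G$ to the curvature of $W$.

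\begin{lemma}\label{curv}
Let $k\ge1$ and $\beta\ge0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that, for some $p$, $W(u+h)\le W(u)+p\cdot h+k|h|^2+\beta/N$ for all $h$. Then $\gamma_r\le C(1+\beta)\sqrt{kr}$ for $2\le r\le N$.
\item If $\gamma_r\le\sqrt{kr}$ for $2\le r\le N$, then $\kappa(u)\le Ck$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{shift}, \eqref{taylor}, Cauchy--Schwarz and \eqref{Psi}, for $|h|\le c$,
\[
\big(\E e^{h\cdot(G-Np)/2}\big)^2\le e^{-Np\cdot h}\,\frac{Z(u+h)}{Z(u)}\,\E e^{L|h|^2\Psi/2}\le e^{CkN|h|^2+\beta}.
\]
So each coordinate $Y$ of $G-Np$ satisfies $\E e^{t|Y|}\le2e^{CkNt^2+\beta}$ for $0<t\le c$. Take $t=c\sqrt{r/(kN)}$ in (T2). This gives $\|Y\|_r\le C(1+\beta)\sqrt{kNr}$. Finally, $\|G-\E G\|_r\le2\|G-Np\|_r$.

(b) Using \eqref{trivial} for $r>N$, we have $\|G-\E G\|_r\le C(\sqrt{kNr}+r)$ for all $r\ge2$. By \eqref{shift}, \eqref{taylor}, (T3) and \eqref{Psi}, for $|h|\le c$,
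\[
\Big(e^{-h\cdot\E G}\,\frac{Z(u+h)}{Z(u)}\Big)^2\le\E e^{2h\cdot(G-\E G)}\;\E e^{L|h|^2\Psi}\le e^{CkN|h|^2}.
\]
Thus $W(u+h)-W(u)-p_0(u)\cdot h\le Ck|h|^2$ for $|h|\le c$. For $|h|>c$, the same bound follows from the Lipschitz property of $W$ and $|p_0|\le C$.
\end{proof}

Let $\Lambda(u)$ be the least $\Lambda\ge1$ such that
\begin{equation}\label{Lambda}
\Pr(|S_M-\E S_M|\ge\lambda)\le2\exp\Big(-\frac1\Lambda\min\Big\{\frac{\lambda^2}N,\lambda\Big\}\Big)\qquad\text{for all }\lambda>0 .
\end{equation}
It is finite by \eqref{trivial} and (T1).

\begin{thm}[Sharp concentration inequality in BRW]\label{main}
Assume \textup{(S)} and \textup{(E)}. For every starting point $u$, every $b$-Lipschitz $f$, every $n\le M$ and every $\lambda>0$,
\begin{align}
\Pr(|f-\E f|\ge\lambda)&\le2\exp\Big(-c\min\Big\{\frac{\lambda^2}{\kappa(u)\|b\|_2^2},\frac\lambda{\|b\|_\infty}\Big\}\Big),\label{mainf}\\
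\Pr\Big(\max_{k\le n}|S_k-\E S_k|\ge\lambda\Big)&\le2\exp\Big(-c\min\Big\{\frac{\lambda^2}{\kappa(u)n},\lambda\Big\}\Big).\label{mainS}
\end{align}
Moreover, $c\,\kappa(u)\le\Lambda(u)\le C\kappa(u)$.
\end{thm}

\begin{proof}
Write $\Lambda=\Lambda(u)$ and let $2\le r\le N$. By (T1), $\|S_M-\E S_M\|_r\le C(\sqrt{\Lambda Nr}+\Lambda r)$. By \eqref{trivial}, this norm is also at most $CN$. Since $\min(\Lambda r,N)\le\sqrt{\Lambda Nr}$, we get $s_r\le C\sqrt{\Lambda r}$. Lemma~\ref{two} then gives $\gamma_r\le C\sqrt{\Lambda r}$, and Lemma~\ref{curv}(b) gives $\kappa(u)\le C\Lambda$. In particular, $\kappa(u)$ is finite.

Next, Lemma~\ref{curv}(a) with $\beta=0$ gives $\tau_r\le C\sqrt{\kappa(u)r}$ for all $r\ge2$. Theorem~\ref{moment} and (T1) give \eqref{mainf} and \eqref{mainS}. Taking $n=M$ in \eqref{mainS} shows that
\begin{equation}\label{short}
\Lambda(u)\le C\big(1+\kappa(u)M/N\big),
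\end{equation}
and hence $\Lambda(u)\le C\kappa(u)$.
\end{proof}

\noindent\textbf{Remarks.}
\begin{itemize}
\item The bound \eqref{mainS} is sub-Gaussian for $\lambda\le\kappa(u)n$. Suppose $|S_n|\le C'n$ for all $n$, as in \cite{LZ}. Then only $\lambda\le2C'n$ matters, and the bound is at most $2\exp(-c'\lambda^2/(\kappa(u)n))$ there, with $c'$ depending also on $C'$.
\item Concentration of the single vector $S_M$, in the sense of \eqref{Lambda}, implies concentration of every Lipschitz functional with a comparable constant.
\item For a walk without branching, $Z\equiv1$ and $\kappa\equiv1$.
\end{itemize}

\subsection{Most starting points}

\begin{thm}\label{most}
Assume \textup{(S)} and \textup{(E)}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every unit cube $I=z+[0,1]^d$ and every $t\ge1$,
\[
\operatorname{Leb}\{u\in I:\kappa(u)>t\}\le C/t .
\]
\item If $M\le cN$, then $\kappa(u)\le C$ for every $u$.
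\item In the example of Proposition~\ref{counter}, $\operatorname{Leb}\{u\in[0,1]:\kappa(u)>t\}\ge c/t$ for $1\le t\le cN$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $C_2$ be the constant in Lemma~\ref{semi}. That lemma says that $F(u)=W(u)+C_2|u|^2$ has the subgradient $g(u)=p_0(u)+2C_2u$ at every point, so $F$ is convex. Let $e_1,\dots,e_d$ be the coordinate vectors, and put
\[
H_j(u)=\sup_{s\in(0,1]\cap\mathbb Q}\frac{g_j(u+se_j)-g_j(u-se_j)}{2s}.
\]
On each line parallel to $e_j$, the function $g_j$ is nondecreasing. It increases by at most $C$ on an interval of length $4$. Apply the one-dimensional Hardy--Littlewood weak-type inequality to the measure $dg_j$, and then Fubini's theorem. This gives
\[
\operatorname{Leb}\{u\in I:H_j(u)>t\}\le C/t .
\]

Let $A(h)=F(u+h)-F(u)-g(u)\cdot h$. For $|s|\le1$, the subgradient inequality at $u+se_j$ gives
\[
A(se_j)\le s\big(g_j(u+se_j)-g_j(u)\big)\le2s^2H_j(u).
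\]
For $|h|\le1/d$, convexity of $A$ now gives
\[
W(u+h)-W(u)-p_0(u)\cdot h\le A(h)\le\frac1d\sum_jA(d\,h_je_j)\le2d|h|^2\max_jH_j(u).
\]
For $|h|>1/d$, the left side is at most $C|h|^2$ by the Lipschitz property. Hence $\kappa\le C(1+\max_jH_j)$, and (a) follows.

(b) Theorem~\ref{main} and \eqref{short} give $\kappa(u)\le C+C\kappa(u)M/N$, and $\kappa(u)$ is finite.

(c) Compare \eqref{bimodal} with \eqref{Lambda} at $\lambda=N/6$. This gives $1/(36\Lambda(u))\le8|u|+6/N$. By Theorem~\ref{main}, $\kappa(u)\ge c/(|u|+1/N)$.
\end{proof}

\subsection{Every starting point}

At an exceptional starting point, the final position is not concentrated. The next theorem shows that the final position accounts for all the excess fluctuation.

\begin{thm}\label{every}
Assume \textup{(S)}, and either \textup{(E2)} or \textup{(E3)}. For every starting point, every $b$-Lipschitz $f$ and every $\lambda>0$,
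\[
\Pr\big(|f-\E[f\mid S_M]|\ge\lambda\big)\le2\exp\Big(-c\min\Big\{\frac{\lambda^2}{\|b\|_2^2},\frac\lambda{\|b\|_\infty}\Big\}\Big).
\]
\end{thm}

\begin{proof}
Let $\chi(z)=\frac\delta2\sqrt{1+|z|^2}$. Let $\xi$ be independent of the spine, with density proportional to $e^{-N\chi}$. We have
\[
c\min(|z|^2,|z|)\le\chi(z)-\chi(0)\le|z|^2 .
\]
So the density of $\sqrt N\xi$ at $w$ is at most $C(e^{-c|w|^2}+e^{-c\sqrt N|w|})$. It follows that $\sqrt N\|\xi\|_r\le C\sqrt r$ for $2\le r\le N$.

Put $Y=u_M+\xi$. Given $Y=y$, the law of the steps is \eqref{spine} reweighted by $e^{-N\chi(u_M-y)}$. By telescoping, this is the law of the spine in the model with
\[
\tilde\ell_i(v,x)=\ell_i(v,x)-N\big[\chi(v+x/N-y)-\chi(v-y)\big].
\]
The second and third derivatives of $\chi$ are bounded, so this model satisfies (S) with $L+C$ in place of $L$. It satisfies (E) by Lemma~\ref{verify}. Neither constant depends on $y$.

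In this model, $s_r\le2\sqrt N\,\E[|u_M-y|^r\mid Y=y]^{1/r}$. Apply Theorem~\ref{moment} for each $y$, and take the $L^r$ norm in $Y$. Since $u_M-Y=-\xi$, we obtain
\[
\|f-\E[f\mid Y]\|_r\le C(\sqrt r\|b\|_2+r\|b\|_\infty),\qquad r\ge2 .
\]
Averaging $\E[f\mid Y]$ over $\xi$ produces a function $g(S_M)$. By Jensen's inequality,
\[
\|f-\E[f\mid S_M]\|_r\le2\|f-g(S_M)\|_r\le2\|f-\E[f\mid Y]\|_r .
\]
Now apply (T1).
\end{proof}

\section{Applications to Phase Transitions in BRW}\label{sec:app}

The exceptional set in Theorem~\ref{most} may depend on $N$. For models with a scaling limit we now identify a single exceptional set.

\subsection{The limiting growth rate}
In this section $M=N$, all $\pi_i$ equal one probability measure $\pi$, and $\ell_i(v,x)=\ell(i/N,v,x)$. The function $\ell$ and the measure $\pi$ do not depend on $N$. We assume (S) and (E) with the same $\psi,L,K,\delta$ for all $N$, and also
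\[
|\ell(t,v,x)-\ell(s,v,x)|\le L\psi(x)|t-s|,\qquad|\ell(0,0,x)|\le L\psi(x).
\]
We write $W^N,\kappa_N,\Lambda_N$ to show the dependence on $N$.

A \emph{control} is a step function $t\mapsto\nu_t$ on $[0,1]$ whose values are probability measures on $\X$. We require $\int e^{\delta\psi}d\nu_t\le K$ and finite relative entropy $\KL(\nu_t|\pi)$. Its path is $\phi_t=u+\int_0^t\int x\,\nu_s(dx)\,ds$. Define
\[
\mathcal J(u,\nu)=\int_0^1\Big[\int\ell(t,\phi_t,x)\,\nu_t(dx)-\KL(\nu_t|\pi)\Big]dt,\qquad V(u)=\sup_\nu\mathcal J(u,\nu).
\]
Convergence of $W^N$ to such a limit is familiar from large deviations. We need the following error bound, in which $\gamma_2(u)$ is $\gamma_2$ for the starting point $u$.

\begin{lemma}\label{sandwich}
For all $u$ and $N\ge2$,
\[
V(u)-\frac CN\le W^N(u)\le V(u)+\frac{C(1+\gamma_2(u))}N .
\]
In particular, $W^N\to V$ uniformly.
\end{lemma}

\begin{proof}
Given a control, let $\bar\nu_i$ be its average over $((i-1)/N,i/N]$, and write $\phi^i=\phi_{i/N}$. The path $\phi$ is $C$-Lipschitz, so
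\begin{equation}\label{riem}
\Big|N\mathcal J(u,\nu)-\sum_i\int\ell_i(\phi^{i-1},x)\,\bar\nu_i(dx)+N\int_0^1\KL(\nu_t|\pi)\,dt\Big|\le C .
\end{equation}

\emph{Lower bound.} Under $\Pi=\bigotimes_i\bar\nu_i$, the position $u_{i-1}$ is independent of $X_i$. It has mean $\phi^{i-1}$, and $\E_\Pi|u_{i-1}-\phi^{i-1}|^2\le C/N$. By Taylor's formula and (S),
\[
\E_\Pi\ell_i(u_{i-1},X_i)\ge\int\ell_i(\phi^{i-1},x)\,\bar\nu_i(dx)-C/N .
\]
Jensen's inequality gives $\log Z(u)\ge\sum_i[\E_\Pi\ell_i(u_{i-1},X_i)-\KL(\bar\nu_i|\pi)]$. By convexity of the entropy and \eqref{riem}, this is at least $N\mathcal J(u,\nu)-C$.

\emph{Upper bound.} Sample a spine, and take $\nu_t=Q_i(u_{i-1})$ on $((i-1)/N,i/N]$. By (E), this is a control for every realization. The difference
\[
\eta_i=u_i-\phi^i=\frac1N\sum_{j\le i}(X_j-\E_{j-1}X_j)
\]
satisfies $\E|\eta_i|^2\le C/N$. The definition of $Q_i$ gives
\[
\int\ell_i(u_{i-1},x)\,\bar\nu_i(dx)-\KL(\bar\nu_i|\pi)=\log Z_{i-1}(u_{i-1})-\E_{i-1}\log Z_i(u_i).
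\]
The expectations of these terms sum to $\log Z(u)$. By \eqref{riem} and Taylor's formula,
\[
NV(u)\ge N\E\mathcal J(u,\nu)\ge\log Z(u)-\E\sum_i\eta_{i-1}\cdot\nabla\ell_i(u_{i-1},X_i)-C .
\]
After summation by parts, the last expectation equals
\[
\sum_j\E[(\eta_j-\eta_{j-1})\cdot G_j]=\sum_j\E\big[(X_j-\E_{j-1}X_j)\cdot\big(p_j(u_j)-p_{j-1}(u_{j-1})\big)\big].
\]
By \eqref{dm}, this is at most $C+C\sum_j\|m_j-m_{j-1}\|_2$. The increments of $m$ are orthogonal, so the sum is at most $\sqrt N\|m_N\|_2=\gamma_2(u)$. This proves the upper bound.

Uniform convergence follows because $\gamma_2\le C\sqrt N$ by \eqref{trivial}.
\end{proof}

\subsection{Where concentration fails}

\begin{thm}\label{limit}
Under the assumptions of this section, put $\kappa_\infty(u)=\kappa(V,u)\in[1,\infty]$. For every $u$,
\begin{equation}\label{dich}
\kappa_\infty(u)\le\liminf_{N\to\infty}\kappa_N(u)\le\sup_{N\ge2}\kappa_N(u)\le C\kappa_\infty(u)^2 .
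\end{equation}
Consequently, exactly one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\kappa_\infty(u)<\infty$. Then \eqref{mainf} and \eqref{mainS} hold for all $N$, with $C\kappa_\infty(u)^2$ in place of $\kappa(u)$.
\item $\kappa_\infty(u)=\infty$. Then $\Lambda_N(u)\to\infty$, so \eqref{Lambda} with any fixed $\Lambda$ fails for all large $N$.
\end{enumerate}
Alternative \textup{(a)} holds for Lebesgue-almost every $u$.
\end{thm}

\begin{proof}
Suppose $\kappa_N(u)\le k$ along a subsequence. The slopes $p$ in the definition of $\kappa_N(u)$ are bounded, since $W^N$ is $C$-Lipschitz. Passing to the limit along a further subsequence gives $\kappa_\infty(u)\le k$. This proves the first inequality in \eqref{dich}.

For the last one, let $k=\kappa_\infty(u)<\infty$. Choose a paraboloid
\[
\Gamma(v)=V(u)+p\cdot(v-u)+k|v-u|^2
\]
with $\Gamma\ge V$. Since $W^N$ is Lipschitz, $W^N-\Gamma$ attains its maximum at some point $v$. A vertical translate of $\Gamma$ touches $W^N$ from above at $v$. Lemma~\ref{curv}(a), applied at $v$ with $\beta=0$, gives $\gamma_2(v)\le C\sqrt k$. By Lemma~\ref{sandwich},
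\[
\max(W^N-\Gamma)\le W^N(v)-V(v)\le C\sqrt k/N .
\]
The same lemma gives $V(u)\le W^N(u)+C/N$. Hence
\[
W^N(u+h)\le W^N(u)+p\cdot h+k|h|^2+C\sqrt k/N\qquad\text{for all }h .
\]
Lemma~\ref{curv}(a), now applied at $u$ with $\beta=C\sqrt k$, gives $\gamma_r\le Ck\sqrt r$ for $2\le r\le N$. Lemma~\ref{curv}(b) then gives $\kappa_N(u)\le Ck^2$.

The two alternatives follow from \eqref{dich} and Theorem~\ref{main}. Finally, \eqref{dich}, Fatou's lemma and Theorem~\ref{most}(a) show that $\{\kappa_\infty>t\}$ has measure at most $C/t$ in each unit cube. Let $t\to\infty$.
\end{proof}

\noindent\textbf{Remarks.}
\begin{itemize}
\item The function $V$ is Lipschitz and semiconvex, as a limit of the $W^N$. So (a) holds wherever $V$ is twice differentiable. Alternative (b) holds wherever $V$ is not differentiable, that is, at a first-order transition.
\item The example of Section~\ref{sec:mot} belongs to this class, with $\pi$ uniform on $\{0,1\}$. It is in case (b) at $u=0$. So ``almost every'' cannot be replaced by ``every'', even under (NA).
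\end{itemize}

\appendix
\section{Standard estimates}\label{appA}

We use the following elementary facts about a real random variable $Y$; see \cite[Chapter 2]{BLM}. Their constants are absolute.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item If $\|Y\|_r\le A\sqrt r+Br$ for all $r\ge2$, then $\Pr(|Y|\ge\lambda)\le2\exp(-c\min\{\lambda^2/A^2,\lambda/B\})$. The converse holds up to constant factors.
\item For $t>0$ and $r\ge1$, $\|Y\|_r\le t^{-1}(r+\log\E e^{t|Y|})$. Indeed, $t|Y|-\log\E e^{t|Y|}$ exceeds $s$ with probability at most $e^{-s}$.
\item If $\E Y=0$ and the moment bound in (T1) holds with $A\ge B$, then $\E e^{tY}\le e^{CA^2t^2}$ for $|t|\le c/B$.
\end{enumerate}

The first lemma is a form of the martingale inequality of \cite{LW}.

\begin{lemma}\label{bern}
Let $\eta_i$ be martingale differences in dimension at most $2d$. Suppose $\E_{i-1}e^{|\eta_i|/b_i}\le2$ for deterministic $b_i$, with $\eta_i=0$ if $b_i=0$. Then, for $r\ge2$,
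\[
\Big\|\max_n\Big|\sum_{i\le n}\eta_i\Big|\Big\|_r\le C(\sqrt r\|b\|_2+r\|b\|_\infty).
\]
\end{lemma}

\begin{proof}
It suffices to treat one coordinate. For $|t|\le1/\|b\|_\infty$, the exponential series gives $\E_{i-1}e^{t\eta_i}\le1+2t^2b_i^2$. By the maximal inequality for nonnegative supermartingales, the maximum exceeds $\lambda$ with probability at most $2\exp(-t\lambda+2t^2\|b\|_2^2)$, for every such $t>0$. Optimize in $t$ and use (T1).
\end{proof}

By (E) and Jensen's inequality, $\E_{i-1}e^{\psi(X_i)/C}\le2$ for large $C$. This is how the hypothesis is checked in Section~\ref{sec:ext}. The second lemma is classical \cite{Gar,Wang}.

\begin{lemma}\label{garsia}
Let $m$ be a martingale in $\R^d$ with $m_0=0$, and suppose $A_n=\sum_{i\le n}\E_{i-1}|m_i-m_{i-1}|^2$ is bounded. Then $\|A_M^{1/2}\|_r\le\sqrt{r/2}\,\|m_M\|_r$ for $r\ge2$.
\end{lemma}

\begin{proof}
Put $s=r/2$ and interpret $A_0^{s-1}$ as $0$. Convexity and summation by parts give
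\[
A_M^s\le s\sum_i(A_i^{s-1}-A_{i-1}^{s-1})(A_M-A_{i-1}).
\]
The process $A$ is predictable, and $\E_{i-1}(A_M-A_{i-1})\le\E_{i-1}|m_M|^2$. Hence $\E A_M^s\le s\E[A_M^{s-1}|m_M|^2]$. Apply H\"older's inequality.
\end{proof}

\section{Proof of Lemma~\ref{verify}}\label{appE}

The measure $Q_i(v,dx)$ is proportional to $Z_i(v+x/N)P_i(v,dx)$. In case (E1), (NA) therefore gives $\int e^{\delta\psi}dQ_i(v)\le\int e^{\delta\psi}dP_i(v)$. Case (E2) is immediate, with or without reweighting.

Assume (E3), and let $\chi$ be $(\delta/2)$-Lipschitz. The choice $\chi=0$ is allowed. Let $\E^P$ refer to the chain with kernels $P_j$ started at $v$ at time $i$. Put $\Psi_i=\sum_{j>i}\psi(X_j)$ and
\[
\hat Z_i(v)=\E^P\Big[e^{-N\chi(u_M)}\prod_{j>i}a_j(u_{j-1})\Big].
\]
Let $\hat\E$ refer to the corresponding weighted law. We have
\[
N|\chi(u_M)-\chi(v)|\le\delta\Psi_i/2,\qquad\E^Pe^{\delta\Psi_i}\le K_0^M,\qquad\E^Pe^{-\delta\Psi_i/2}\ge K_0^{-M/2},
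\]
the last by Jensen's inequality. So the weighted law has density at most $e^{2LM}K_0^{M/2}e^{\delta\Psi_i/2}$. It follows that $\hat\E e^{\delta\Psi_i/2}\le e^{2LM}K_0^{3M/2}$, and hence
\[
\hat\E\Psi_i\le M(4L+3\log K_0)/\delta .
\]
Translating paths as in \eqref{shift} and applying Jensen's inequality, we get
\[
\log\hat Z_i(v+h)-\log\hat Z_i(v)\ge-|h|\big(L\hat\E\Psi_i+N\delta/2\big)\ge-NR|h| .
\]
This holds for all $v$ and $h$, so $\log\hat Z_i$ is $NR$-Lipschitz. The kernel of the weighted chain is proportional to $\hat Z_i(v+x/N)P_i(v,dx)$. Its density with respect to $P_i(v,dx)$ is therefore at most
\[
e^{R|x|}\Big/\int e^{-R|y|}P_i(v,dy)\le K_1e^{R|x|}.
\]
Integrating $e^{\delta\psi}$ against this bound gives (E) with $K=K_1^2$. \qed

\begin{thebibliography}{99}\small
\bibitem{BBHHR} J. Berestycki, \'E. Brunet, J. W. Harris, S. C. Harris and M. I. Roberts. Growth rates of the population in a branching Brownian motion with an inhomogeneous breeding potential. \emph{Stochastic Process. Appl.} 125 (2015).
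\bibitem{BV} F. Bolley and C. Villani. Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. \emph{Ann. Fac. Sci. Toulouse Math.} 14 (2005).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CFS} P. Cannarsa, H. Frankowska and T. Scarinci. Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control. arXiv:1408.5354.
\bibitem{DM} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{DGW} H. Djellout, A. Guillin and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.} 32 (2004).
\bibitem{Eld} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.
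\bibitem{EG} R. Eldan and R. Gross. Decomposition of mean-field Gibbs distributions into product measures. arXiv:1708.05859.
\bibitem{Gar} A. M. Garsia. \emph{Martingale Inequalities}. Benjamin, 1973.
\bibitem{GSV} T. Grafke, T. Sch\"afer and E. Vanden-Eijnden. Sharp asymptotic estimates for expectations, probabilities, and mean first passage times in stochastic systems with small noise. arXiv:2103.04837.
\bibitem{Kon} A. Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. \emph{Proc. ICML}, 2014.
\bibitem{Liu16} C. Liu. Chernoff bounds for branching random walks. arXiv:1604.00056.
\bibitem{Liu25} C. Liu. Concentration inequalities for branching random walks. arXiv:2509.05860.
\bibitem{LZ} C. Liu and B. Zhang. Concentration inequalities for branching random walks with applications to phase transitions in CSPs. arXiv:1601.04794.
\bibitem{LW} Q. Liu and F. Watbled. Exponential inequalities for martingales and asymptotic properties of the free energy of directed polymers in a random environment. \emph{Stochastic Process. Appl.} 119 (2009).
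\bibitem{Mar} K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24 (1996).
\bibitem{McD} C. McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem{Pan} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem{Wang} G. Wang. Sharp inequalities for the conditional square function of a martingale. \emph{Ann. Probab.} 19 (1991).
\bibitem{War} L. Warnke. On Wormald's differential equation method. arXiv:1905.08928.
\bibitem{Wen} A. D. Wentzell. \emph{Limit Theorems on Large Deviations for Markov Stochastic Processes}. Kluwer, 1990.
\bibitem{Wor} N. Wormald. Differential equations for random processes and random graphs. \emph{Ann. Appl. Probab.} 5 (1995).
\end{thebibliography}

\end{document}
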